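# Planarity & Beyond: An Approximation Dichotomy for Higher Order Filter Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which higher order image priors built from linear filters can be minimized approximately in the presence of arbitrary unary potentials. We call a direction *blind* for a filter bank if some nonzero periodic pattern, drawn on a single line in that direction, produces no filter response. A bank with at most one blind direction admits a polynomial time approximation scheme for every fixed label set and penalty range. For every other bank, once there are enough labels, it is NP-hard to decide whether the minimum energy is zero. No approximation factor can then be achieved unless P = NP.

The classification covers all Fields of Experts with rational filters, and it can be read off from the greatest common divisor of the filters. It gives an approximation scheme for planarity preserving potentials, whose expansion and swap moves are not submodular. We also show that removing the truncation from a quadratic second order prior makes it hard to approximate within a polynomial factor.

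## I. INTRODUCTION

Many labelling problems in Computer Vision are solved by minimizing an energy on the pixel grid. The $\alpha$-expansion algorithm of Boykov *et al.* [3] is a standard tool for this task. It is fast, and for pairwise metric potentials its solution lies within a known factor of the optimum.

Kohli, Kumar and Torr [12] asked how far such algorithms extend to larger cliques. They identified families, notably the $\mathcal P^n$ Potts model, whose optimal moves can be computed in polynomial time. Approximation factors for that model were later given by Gould *et al.* [6]. Kohli *et al.* also showed where the approach stops: the potential which prefers three consecutive disparities to be collinear has moves that are not submodular. This leaves open whether the obstacle lies in the moves or in the energy, and which higher order priors can be minimized with a guarantee by any algorithm.

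**Filter based priors:** The planarity potential penalizes the response of a linear filter. So do the Fields of Experts of Roth and Black [18], which are among the natural image models motivating [12]. Such energies have been minimized by belief propagation [13] and by fusion moves [8], [19], with no bound on the approximation factor.

The grid structure alone does not provide such a bound. Decompositions in the style of Baker [1], [4], [9] give an additive error of $\varepsilon N$ on $N$ pixels when the potentials are bounded. This says little when the minimum energy is much smaller than $N$, as it is for a clean scene made of a few planes. For general planar energies, multiplicative approximation is NP-hard [4], [15].

We settle the question for every filter bank. The answer depends only on the number of blind directions.

- With at most one blind direction there is a polynomial time approximation scheme (PTAS) for each fixed label set and penalty range. If the number of labels is part of the input, the running time is quasi-polynomial, and it remains polynomial for coprime filters (Theorem 2).
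- With two or more blind directions and a large enough fixed label set, it is NP-hard to distinguish minimum energy $0$ from minimum energy at least $N^{1-\delta}$ (Theorem 3).

To our knowledge, neither such a classification nor an approximation scheme for the planarity potential has appeared before.

Our proofs build on two lines of work. Kari and Szabados [11] studied integer labellings of the infinite grid that take finitely many values and are annihilated by a polynomial. Such a labelling is known to be periodic when all line factors of the polynomial are parallel [10]. We adapt their use of the Frobenius congruence to obtain a local statement whose radius is only logarithmic in the number of labels. Our algorithm combines the charging argument of Mitchell's guillotine subdivisions [16] with a three-way cut that Gálvez *et al.* [5], following [17], devised for independent sets of rectangles. The combination is needed because a labelling of low energy may have a short description in one direction only.

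**Organization of the Paper:** Section II defines filter energies and blind directions. Section III gives an algorithm for general local energies. Section IV proves the two halves of the dichotomy. Section V applies it to common priors and shows that no decidable criterion exists for arbitrary patch potentials. Section VI treats second order smoothness, and section VII lists open questions. Two lemmas are proved in the appendices.

## II. PRELIMINARIES

The image is an axis-parallel rectangle $\mathcal V\subset\mathbb Z^2$ of $N$ pixels. Labels are taken from $\mathcal L_k=\{-k,\dots,k\}$, where $k\ge2$. An energy has the form

$$E(\mathbf x)=\sum_{p\in\mathcal V}\psi_p(x_p)+\sum_{c\in\mathcal C}\psi_c(\mathbf x_c).\tag{1}$$

Potentials are given as tables of nonnegative rationals, and running times omit a polynomial factor in their bit length. The unary potentials are otherwise arbitrary. Distances are measured in the maximum norm.

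### A. Filter Energies

*Filter:* A filter is a nonzero Laurent polynomial $f=\sum_v f_vX^v$ with integer coefficients, where $X^v=X_1^{v_1}X_2^{v_2}$. Its *response* at $p$ is

$$(f\mathbf x)(p)=\sum_v f_v\,x_{p+v}.$$

We use the same notation for polynomials with rational coefficients, and note that $(fg)\mathbf x=f(g\mathbf x)$. The *radius* of $f$ is the largest norm of a vector in its support. We write $\|f\|=\sum_v|f_v|$. A *bank* $F$ is a finite nonempty set of filters.

*Filter energy:* An $F$-energy is a function

$$E(\mathbf x)=\sum_{p\in\mathcal V}\psi_p(x_p)+\sum_{f\in F}\ \sum_{p:\ p+\operatorname{supp}f\subseteq\mathcal V}\psi_{f,p}\big((f\mathbf x)(p)\big),\tag{2}$$

whose penalties satisfy

$$\psi_{f,p}(0)=0,\qquad 1\le\psi_{f,p}(t)\le B\quad\text{for every attainable }t\neq0.\tag{3}$$

The lower bound in (3) is a choice of scale, so $B$ is the ratio of the largest penalty to the smallest nonzero one. Penalties need not be convex or symmetric, and they may vary with position. Rational filters are covered by clearing denominators. The bank is fixed throughout, and implied constants may depend on it.

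### B. Blind Directions

Divisibility refers to the ring $\mathbb A=\mathbb Q[X_1^{\pm1},X_2^{\pm1}]$, which has unique factorization. A *direction* is a vector $w\in\mathbb Z^2$ with coprime coordinates, and $\pm w$ count as the same direction. A *line polynomial* is a nonzero polynomial whose support is collinear, constants included. We write $\Phi_e$ for the $e$-th cyclotomic polynomial.

*Blind direction:* The direction $w$ is blind for $F$ if, for some $e\ge1$, the polynomial $\Phi_e(X^w)$ divides every filter of $F$.

This agrees with the description in the abstract. Complete $w$ to a basis $w,u$ of $\mathbb Z^2$ and write

$$f=\sum_j X^{ju}f^{(j)}(X^w).$$

We call the univariate polynomials $f^{(j)}$ the *slices* of $f$ along $w$. Consider a labelling of $\mathbb Z^2$ which equals $\sigma_t$ at $p+tw$ and is zero off this line. It is annihilated by $f$ exactly when every slice annihilates the sequence $\sigma$.

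If $\sigma$ is nonzero and has period $n$, its annihilators form a proper ideal containing $Z^n-1$, so they share a cyclotomic factor. Conversely, $\Phi_e$ is monic with constant term $\pm1$. It therefore annihilates a two-sided integer sequence with $\sigma_0=1$, and this sequence has period $e$.

### C. Recurrences and Breaks

*Recurrence:* A recurrence along $w$ is a polynomial $h=h_0+h_1X^w+\dots+h_dX^{dw}\in\mathbb A$ with $h_0\ne0$. The equation $(h\mathbf y)(p)=0$ determines $y_p$ from $y_{p+w},\dots,y_{p+dw}$.

*Break:* Let $R\ge1$ be an integer no smaller than the radius of $h$. A pixel $p$ is *deep* if every lattice point within distance $R$ of it lies in $\mathcal V$. A break of $\mathbf y$ is a deep pixel with $(h\mathbf y)(p)\neq0$. We denote the number of breaks by $J(\mathbf y)$.

For example, when $h=1-X_1$ the breaks are the label changes along scanlines, away from the border.

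## III. A GLUING ALGORITHM

We now give an algorithm whose error is proportional to the number of breaks of a competing labelling. It glues together labellings of simple parts of the image. Cuts parallel to $w$ cost nothing, because the labels beside them can be enumerated. Other cuts have a cost, which we charge to the breaks.

### A. Splitting Regions

Consider the horizontal lines at heights $0,\dots,H$ in the plane. *Band* $j$ lies between lines $j-1$ and $j$. Let $M$ be a finite set of *marks* on lines $1,\dots,H-1$, with distinct non-integer abscissae. An abscissa is *free* if it is neither an integer nor the abscissa of a mark. Fix an integer $m\ge1$.

*Region:* A region consists of consecutive bands, each restricted to a nonempty open interval $I_j=(a_j,b_j)$ with free endpoints, such that consecutive intervals intersect.

- Line $j$ is *inner* if bands $j$ and $j+1$ both belong to the region. Its *span* is the part of the line over $I_j\cup I_{j+1}$.
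- If $a_j\ne a_{j+1}$, the segment of line $j$ between these abscissae is a *left step*. *Right steps* are defined in the same way from $b_j,b_{j+1}$.
- The *top* is the upper side of the highest band of the region, and the *bottom* is the lower side of its lowest band.

*Simple region:* A region is simple if it has at most four steps, each step carries at most $m$ marks, and its top and bottom each carry at most $2m+1$ marks.

*Lemma 1:* Every simple region can be split recursively into regions of one band, with the following properties. Each split divides a simple region into two or three simple regions, using segments of the horizontal lines and at most one vertical segment. The vertical segments have total length at most $2|M|/m$.

The proof is given in Appendix I.

### B. Competing with Labellings that Have Few Breaks

*Theorem 1:* Fix a direction $w$ and an integer $r$. Let $E$ be an energy of the form (1) with labels in a subset of $\mathcal L_k$. Suppose that every clique has diameter at most $r$, every pixel lies in at most $r$ cliques, and $0\le\psi_c\le B$. Given integers $m,R\ge1$ and a recurrence $h$ along $w$ of radius at most $R$, one can compute in time $(Nk)^{O(m+R)}$ a labelling $\mathbf x$ such that

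$$E(\mathbf x)\le E(\mathbf y)+O(BR/m)\,J(\mathbf y)\qquad\text{for every labelling }\mathbf y.\tag{4}$$

The implied constants depend only on $w$ and $r$.

*Proof:* Complete $w$ to a basis $w,u$ of $\mathbb Z^2$. We say that the pixel $iw+ju$ lies in column $i$ and row $j$. The image is contained in $O(N)$ consecutive rows and columns, and it meets each row in consecutive pixels. After enlarging $r$, every clique lies within $r$ consecutive rows and $r$ consecutive columns.

Every row, except possibly the first $R$ and the last $R$, has at most $4R$ pixels that are not deep. This is clear if $w$ is parallel to an axis. Otherwise a row meets each of the four border strips of width $R$ in at most $R$ pixels.

**Bands and shapes:** Group the rows into bands $1,\dots,H$, each with between $2r+R$ and $2(2r+R)$ rows. If there are too few rows, use a single band. For $1\le j<H$, *seam* $j$ consists of the last $r$ rows of band $j$ and the first $r$ rows of band $j+1$. The seams are disjoint, and they avoid the first and last $R$ rows.

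*Cell* $(i,j)$ holds the pixels, if any, in column $i$ of band $j$. The cells form a rectangular array. A *shape* is a union of at most five rectangles of cells, so there are $N^{O(1)}$ shapes. For a shape $S$, let $E_S$ be the sum of the terms of $E$ all of whose pixels lie in $S$.

A pixel in a cell $(i,j)\in S$ belongs to the *rim* of $S$ if it lies in seam $j$ and $(i,j+1)\notin S$, or if it lies in seam $j-1$ and $(i,j-1)\notin S$.

Put $D=6r(2m+2+5R)$. A labelling $\beta$ of a rim is *short* if, for all but at most $D$ rim pixels $p$, the pixels $p+w,\dots,p+dw$ are in the rim and $(h\beta)(p)=0$. To enumerate the short labellings, choose the exceptional pixels and their labels, and fill in the others from right to left. This takes time $(Nk)^{O(D)}$.

**The algorithm:** We process nonempty shapes in increasing order of their number of cells. For each shape $S$ and each short labelling $\beta$ of its rim, we store at most one labelling $T(S,\beta)$ of $S$ that extends $\beta$.

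1) If $S$ lies in one band, we minimize $E_S$ subject to $\beta$ exactly. This is done by dynamic programming over the columns, with $k^{O(R)}$ states for the labels of the last $r$ columns.
2) Otherwise, we try every partition of $S$ into two or three nonempty shapes, and every choice of a stored labelling for each part. Among the combined labellings that agree with $\beta$, if there are any, we store one with the least value of $E_S$.

The output is the entry for the whole array, whose rim is empty. The running time is $(Nk)^{O(m+R)}$.

**The error:** Fix $\mathbf y$. Whenever column $i$ of seam $j$ contains a break of $\mathbf y$, put a mark on line $j$ at abscissa $i+j/(4H)$. Then $|M|\le J(\mathbf y)$. Apply Lemma 1 to the rectangle that covers all bands and extends $1/2$ beyond the extreme columns. Each region $P$ in the recursion defines a shape $S=\{(i,j):i\in I_j\}$.

The restriction of $\mathbf y$ to the rim of this shape is short. Indeed, $P$ has at most six horizontal sides, and each contributes at most $r$ runs of consecutive pixels to the rim. If a column of a run contains a break, then its mark lies on that side of $P$, except possibly for the last column. A run therefore has at most $2m+2$ breaks. The only other exceptions in a run are at most $4R$ pixels that are not deep, and its last $d\le R$ pixels.

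Let $\lambda(P)$ be the total length of the vertical segments used in splitting $P$ and its descendants. We prove by induction over the recursion that, if $S$ is nonempty, the entry $T(S,\mathbf y|_{\operatorname{rim}S})$ exists and

$$E_S\big(T(S,\mathbf y|_{\operatorname{rim}S})\big)\le E_S(\mathbf y)+CBR\,\lambda(P),\tag{5}$$

where $C$ is a constant. This is clear if $S$ lies in one band. Otherwise the split of $P$ partitions $S$ into shapes $S_i$. If only one of them is nonempty, (5) is inherited from it.

In the remaining case, let $\mathbf z$ combine the entries $T(S_i,\mathbf y|_{\operatorname{rim}S_i})$ of the nonempty parts. The rim of $S$ is contained in the union of the rims of the parts, so $\mathbf z$ is a candidate in step 2. It remains to compare $\mathbf z$ and $\mathbf y$ on the cliques $c\subseteq S$ that lie in no single part.

Call $c$ *severed* if the vertical segment of the split traverses a band that meets $c$, at an abscissa between the extreme columns of $c$. Each band traversed accounts for $O(R)$ severed cliques. Each of these adds at most $B$ to the error.

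Suppose that $c$ is not severed. In each band that meets $c$, all cells of $S$ in the column range of $c$ then belong to one part. Hence $c$ meets two bands $j$ and $j+1$, the two corresponding parts differ, and $c$ lies in seam $j$. For every pixel of $c$, the cell across line $j$ is either outside $S$ or in the other part. So the pixel is in the rim of its own part. Thus $\mathbf z_c=\mathbf y_c$, and $c$ adds no error.

This proves (5). For the initial rectangle we have $\lambda\le2J(\mathbf y)/m$, which gives (4). $\blacksquare$

## IV. CHARACTERIZING FILTER ENERGIES

We can now prove the dichotomy. With at most one blind direction, the energy of a labelling controls its number of breaks for a suitable recurrence. With two, periodic lines can carry information across the image, and through each other, at no cost.

### A. Conditions for an Approximation Scheme

*Theorem 2:* Let $F$ have at most one blind direction. Given an $F$-energy and $0<\varepsilon\le1$, a labelling with $E(\mathbf x)\le(1+\varepsilon)\min E$ can be computed in time

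$$(Nk)^{O(B\varepsilon^{-1}\log^3k)}.$$

If the greatest common divisor of $F$ is a line polynomial, and in particular if the filters are coprime, the time is $(Nk)^{O(B/\varepsilon)}$.

*Proof:* The following lemma supplies the recurrence required by Theorem 1.

*Lemma 2:* Let $F$ have at most one blind direction. There is a direction $w$ such that, for every $k$, one can compute an integer $R=O(\log k)$ and a recurrence $h$ along $w$, of radius at most $R$, with the following property. If $\mathbf y$ has labels in $\mathcal L_k$ and $p$ is a break of $\mathbf y$, then some filter has a nonzero response on a clique contained in $p+[-R,R]^2$. If the greatest common divisor of $F$ is a line polynomial, then $h$ and $R$ can be chosen independently of $k$.

The proof is given in Appendix II. By (3), every nonzero response costs at least one. By the lemma, it accounts for at most $(2R+1)^2$ breaks. Hence

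$$J(\mathbf y)\le(2R+1)^2E(\mathbf y).\tag{6}$$

Taking $\mathbf y$ to be optimal in (4) gives $E(\mathbf x)\le\big(1+O(BR^3/m)\big)\min E$. A choice of $m=O(BR^3/\varepsilon)$ proves both claims. $\blacksquare$

The Student-t experts of [18] have penalties proportional to $\log(1+t^2/2)$, so that $B=O(\log k)$. For them the scheme is quasi-polynomial even when $k$ is part of the input.

### B. Conditions for Hardness

*Theorem 3:* Let $F$ have at least two blind directions. There is a $k_0$ for which the following holds. Fix $k\ge k_0$, $\delta>0$ and any position-independent penalties satisfying (3). Then it is NP-hard to distinguish $F$-energies with $\min E=0$ from those with $\min E\ge N^{1-\delta}$. This remains true when the unary potentials take only the values $0$ and $1$.

*Proof:* We reduce from 3-SAT. After padding, the formula has $n$ variables and $n$ clauses, with $n$ large. We encode a truth value by $z\in\{0,1\}$, and a choice among the three literals of a clause by $z'\in\{0,2,4\}$. The sum $z+z'$ determines the pair.

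Call $(z,z')$ *allowed at* $(i,j)$ unless $z'$ selects from clause $j$ a literal of variable $i$ that is false under $z$. The formula is satisfiable exactly when there are values $z_i,z'_j$ such that every pair $(z_i,z'_j)$ is allowed at $(i,j)$.

**Constants:** Let $\Phi_e(X^w)$ and $\Phi_{e'}(X^{w'})$ divide all filters, where $w,w'$ are not parallel. Let $\sigma,\sigma'$ be the corresponding integer sequences from section II-B. They have periods $e,e'$, and $\sigma_0=\sigma'_0=1$. Put $k_0=\max|\sigma|+4\max|\sigma'|$.

We give the point $tw+t'w'$ the real coordinates $(t,t')$. Fix one filter $f\in F$, of radius $\rho$, and put

$$\kappa=(2k+1)^{2\rho},\qquad Q=ee'\,\kappa!.$$

Choose an integer $\Lambda\ge Q+2\rho$ such that the coordinates of any two points of $\operatorname{supp}f$ differ by at most $\Lambda$. Let $T>2\Lambda$ be a multiple of $Q$. None of these numbers depends on the formula.

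**The instance:** For integers $i,j$ not divisible by $n+1$, the *wire* $W_i$ is the set of lattice points with $t'=iT$, and the wire $W'_j$ is the set of lattice points with $t=jT$. For all integers $i,j$, let $p_{ij}=jTw+iTw'$. Reading indices modulo $n+1$, we give each pixel a list of labels.

| Pixel | List |
|---|---|
| on no wire | $\{0\}$ |
| $p_{ij}$ with $i\not\equiv0$, $j\equiv0$ | $\{0,1\}$ |
| $p_{ij}$ with $i\equiv0$, $j\not\equiv0$ | $\{0,2,4\}$ |
| $p_{ij}$ with $i,j\not\equiv0$ | $\{z+z':(z,z')\text{ allowed at }(i,j)\}$ |
| any other | $\mathcal L_k$ |

The unary potential is $0$ on the list and $1$ elsewhere. The image is a square of side $n^\gamma$, where $\gamma=\lceil2/\delta\rceil+1$.

**Satisfiable formulas:** Given allowed values $z_i,z'_j$, place $z_i\sigma_t$ along $W_i$ and $z'_j\sigma'_{t'}$ along $W'_j$, and add these labellings. Every filter annihilates every summand. A pixel lies on at most one wire of each kind, so its label is in $\mathcal L_k$. Since $e$ and $e'$ divide $T$, all lists are respected. The energy is zero.

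**Unsatisfiable formulas:** Let $K$ be the set of lattice points with $-T\le t,t'\le(n+2)T$. Suppose that a labelling $\mathbf x$ of $K$ respects the lists and that all responses of $f$ inside $K$ vanish. We show that the formula is then satisfiable.

For $1\le i\le n$, consider the *initial segment* $|t|\le\Lambda$ of $W_i$. A placement of $f$ that meets this segment lies in $K$ and meets no other wire. The labels on the segment therefore satisfy the equations given by all slices of $f$ along $w$.

By the equation of any nonzero slice, $2\rho$ consecutive labels determine both the next label and the previous one. There are only $\kappa$ possible windows of this length. So the segment is periodic with period at most $\kappa$, and hence with period $Q$.

Let $\boldsymbol\alpha_i$ be the $Q$-periodic extension of the segment to $W_i$, set to zero off $W_i$. Every window of $2\rho+1$ labels of the extension already occurs in the segment. Thus $f\boldsymbol\alpha_i=0$. Define $\boldsymbol\alpha'_j$ in the same way from the segment $|t'|\le\Lambda$ of $W'_j$, and put

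$$\Delta=\mathbf x-\sum_{i=1}^n\boldsymbol\alpha_i-\sum_{j=1}^n\boldsymbol\alpha'_j .$$

Within $K$, the function $\Delta$ is annihilated by $f$. It vanishes off the wires and on the initial segments.

We claim that $\Delta$ vanishes on the set $\Gamma$ of wire points with $0\le t,t'\le(n+1)T$. Choose a real linear functional $\pi$ that is injective on $\mathbb Z^2$ and positive on $w$ and $w'$. If the claim fails, let $p$ minimize $\pi$ among the points of $\Gamma$ with $\Delta(p)\ne0$. By symmetry, assume that $p\in W_i$. Then $t(p)>\Lambda$.

Place $f$ so that $p$ is the point of the placement with the largest value of $\pi$. This placement lies in $K$. Let $q$ be another of its points that lies on a wire. Then $t(q)>0$ and $0<t'(q)<(n+1)T$. If $q\in W_i$, then $t(q)<t(p)$. Otherwise $q$ lies on some $W'_j$, so $t(q)$ is a multiple of $T$ smaller than $(n+2)T$. In both cases $q\in\Gamma$, and $\Delta(q)=0$ by the choice of $p$. The response of $f$ to $\Delta$ on this placement is therefore a nonzero multiple of $\Delta(p)$. This contradiction proves the claim.

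Since $Q$ divides $T$, the claim gives

$$x_{p_{ij}}=x_{p_{i0}}+x_{p_{0j}}\qquad(1\le i,j\le n).\tag{7}$$

By the lists, the values $z_i=x_{p_{i0}}$ and $z'_j=x_{p_{0j}}$ form allowed pairs. So the formula is satisfiable.

The lists are invariant under translation by $(n+1)Tw$ and by $(n+1)Tw'$. The image contains $\Omega(N/n^2)$ disjoint translates of $K$ by integer combinations of these vectors. If the formula is unsatisfiable, then under every labelling each translate contains a term of cost at least one. Hence $\min E=\Omega(N^{1-1/\gamma})$, which exceeds $N^{1-\delta}$ for large $n$. $\blacksquare$

## V. COMMON IMAGE PRIORS

Theorems 2 and 3 cover every bank, and the applicable case is found by factoring one polynomial. The table gives some examples.

| Prior | Filters | Blind directions | Result |
|---|---|---|---|
| Second differences | $(X_1-1)^2,\ (X_2-1)^2$ | none | PTAS |
| Prewitt gradient | $(X_1^2-1)(X_2^2+X_2+1)$ and its transpose | none | PTAS |
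| Laplacian | $X_1+X_1^{-1}+X_2+X_2^{-1}-4$ | none | PTAS for fixed $k$ |
| Gradient of horizontal slope | $(X_1-1)^2,\ (X_1-1)(X_2-1)$ | horizontal | PTAS |
| Sobel gradient | $(X_1^2-1)(X_2+1)^2$ and its transpose | both axes | hard |
| Mixed derivative | $(X_1-1)(X_2-1)$ | both axes | hard |
| Wave operator | $X_1+X_1^{-1}-X_2-X_2^{-1}$ | both diagonals | hard |

The Laplacian has no blind direction because, in every direction, one of its slices is a monomial. The Sobel filters share the factor $(X_1+1)(X_2+1)$, whereas the Prewitt filters are coprime. The wave operator equals $X_1^{-1}(X_1X_2-1)(X_1X_2^{-1}-1)$. Thus neither clique size nor the order of the derivative predicts the complexity.

One may ask for a similar test that applies to every patch potential. There is none.

*Statement 1:* Unless P = NP, it is undecidable whether a given $\{0,1\}$-valued potential on $2\times2$ patches, applied at every position and combined with arbitrary unary potentials, admits a PTAS.

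*Proof:* It is undecidable whether a finite set of Wang tiles can tile the plane [2]. Given such a set, let a label consist of a tile and an element of $\mathcal L_{k_0}$, where $k_0$ is the constant of Theorem 3 for the mixed derivative. A patch costs $0$ if its tiles match and its integers have zero mixed derivative. Otherwise it costs $1$.

If the plane can be tiled, the tiles can be chosen at no cost, and Theorem 3 shows that the problem is hard. If it cannot, compactness gives an $R\ge1$ such that every square of side $2R+1$ contains a patch of cost $1$, under every labelling. Number the labels by integers and take $h=1$. Then (6) holds, and Theorem 1 gives a PTAS. $\blacksquare$

## VI. SECOND ORDER SMOOTHNESS POTENTIALS

The planarity preserving potential of [12] charges $\gamma_1$ when three consecutive disparities satisfy $x_1-2x_2+x_3=0$, and $\gamma_2>\gamma_1$ otherwise. (Equation (46) of [12] is printed with absolute differences. We follow the signed form used in the example after it.) After subtracting $\gamma_1$ and rescaling, this is a filter energy for the coprime bank

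$$F_2=\{(X_1-1)^2,\ (X_2-1)^2\},$$

with $B=1$. Labels outside the disparity range can be excluded by large unary costs.

Theorem 2 therefore finds a labelling within a factor $1+\varepsilon$ of the global optimum in time $(Nk)^{O(1/\varepsilon)}$. The same holds for truncated second order priors such as those of [19], provided that the truncation level and the ratio of the weights are bounded.

For first order priors, convex penalties are the easy case and can be minimized exactly [7]. At second order the situation is reversed. The truncated penalty $\min(t^2,B)$ has a PTAS for every fixed $B$, while the convex penalty $t^2$ is hard to approximate.

*Theorem 4:* Let $k$ be part of the input. For every $\delta>0$, it is NP-hard to approximate the minimum of an $F_2$-energy with penalty $t^2$ within a factor $k^{1/2-\delta}$.

*Proof:* We use the formula and the allowed pairs from the proof of Theorem 3. Let $s\ge4000$ be an integer and let $\eta=1/1000$. Define a function $\tau$ of period $5s$ by $\tau(0)=0$ and

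$$\tau(t+1)-\tau(t)=\begin{cases}\min(t,\,2s-t)&0\le t<2s,\\0&2s\le t<3s,\\-\min(t-3s,\,5s-t)&3s\le t<5s.\end{cases}$$

It rises from $0$ to $s^2$, stays there on the *plateau* $[2s,3s]$, and returns to $0$. Its second differences are at most $1$ in absolute value. Summing the increments shows that

$$|\tau(t+1)-\tau(t)|\le v\ \Longrightarrow\ \tau(t)\text{ is within }v^2\text{ of }0\text{ or of }s^2.\tag{8}$$

The image is $\{0,\dots,5sn-1\}^2$, divided into $n\times n$ blocks of side $5s$, and $k=5s^2$. A pixel $(t,t')$ in block row $i$ and block column $j$ has the list

$$\{z\,\tau(t')+z'\,\tau(t):(z,z')\text{ allowed at }(i,j)\}.$$

Its unary potential is $0$ on the list and $s^3$ elsewhere. If the formula is satisfiable, the labelling $z_i\tau(t')+z'_j\tau(t)$ respects the lists and has bounded second differences. So $\min E=O(n^2s^2)$.

Conversely, suppose that $E(\mathbf x)<\eta^2s^3$. Then all lists are respected, and fewer than $s$ pixel rows contain a horizontal second difference of absolute value above $\eta s$. In each block row we can therefore choose a plateau row with no such difference. We choose a plateau column in each block column in the same way.

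Along a chosen row, each label lies on one of the six curves $zs^2+z'\tau(t)$. In any window of seven consecutive pixels, $\mathbf x$ agrees twice with one of these curves. Assign such a curve to the window. Its difference from $\mathbf x$ has two zeros, and has second differences of absolute value at most $\eta s+4\le2\eta s$. The difference is therefore at most $60\eta s$ in absolute value throughout the window.

The curves of two consecutive windows differ by $as^2+b\tau(t)$, where $a\in\{0,\pm1\}$ and $b\in\{0,\pm2,\pm4\}$. This expression has absolute value at most $120\eta s$ at two adjacent pixels $t$ and $t+1$. Suppose that $a\neq0$. Then $b\ne0$, so $|\tau(t+1)-\tau(t)|\le120\eta s$. Since $a$ and $a+b$ are odd, (8) gives

$$|as^2+b\tau(t)|\ge s^2-4(120\eta s)^2>120\eta s,$$

a contradiction. Hence all windows of the chosen row in block row $i$ have the same value $z_i$ of $z$.

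Along a chosen column the curves are $z\tau(t')+z's^2$. Two of them with different $z'$ are at least $s^2$ apart everywhere. So all windows of the chosen column in block column $j$ have the same value $z'_j$ of $z'$.

Where this row and this column cross, the label is $(z+z')s^2$ for a pair allowed at $(i,j)$. The six curves take distinct multiples of $s^2$ at this pixel, so $z=z_i$ and $z'=z'_j$. The formula is therefore satisfiable.

The two cases are separated by a factor $\Omega(s/n^2)$. Taking $s$ to be a sufficiently large fixed power of $n$ makes this exceed $k^{1/2-\delta}$. $\blacksquare$

## VII. CONCLUSIONS

We have classified the approximability of filter energies on the image grid. A bank with at most one blind direction admits an approximation scheme. Any other bank, given enough labels, admits no approximation factor unless P = NP. Planarity preserving potentials are on the tractable side, although their moves are not submodular.

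The exponents in our running times are large, and we do not propose the algorithm for practical use. It would be valuable to find graph cut methods with a small constant factor for the same banks. We also leave open whether the factor $\log^3k$ in Theorem 2 can be removed, for example for the Laplacian, and what the classification is for vector labels and for video volumes.

## APPENDIX I
### PROOF OF LEMMA 1

*Proof:* Let $P$ be a simple region with at least two bands. If some inner span carries at most $2m+1$ marks, we cut along it, and both parts are simple. We may therefore assume that every inner span carries at least $2m+2$ marks. Below, the marks of an inner line always mean those in its span.

**The vertical segment:** By reflection, assume that $P$ has at least as many left steps as right steps. If it has two or more left steps, let $j_1<j_2$ be the lines of two of them. Otherwise $P$ has at most two steps in all, and we let $j_1=j_2$ be any inner line.

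For $j_1\le j\le j_2$, let $u_j$ be the abscissa of the $(m+1)$-th mark of line $j$ from the left. Let $j^*$ maximize $u_j$. Choose a free abscissa $\xi<u_{j^*}$ such that $[\xi,u_{j^*})$ contains no abscissa of a mark and no endpoint of an interval $I_j$. Line $j^*$ has exactly $m$ marks to the left of $\xi$, and more than $m$ to the right. Since abscissae are distinct, every other line in $[j_1,j_2]$ has more than $m$ marks to the left of $\xi$.

Call an inner line *dark* if it is $j^*$, or if it has more than $m$ marks on each side of $\xi$. A step carries at most $m$ marks, so

$$\xi\in I_j\cap I_{j+1}\qquad\text{for every dark line }j.\tag{9}$$

For $j=j^*$, this uses $u_j>\max(a_j,a_{j+1})$ and the choice of $\xi$.

Let $s<j^*<t$ be the nearest lines that are not dark, where the top and bottom lines of $P$ count as not dark. By (9), the segment $\{\xi\}\times[s,t]$ cuts each of the bands $s+1,\dots,t$ in two. We form three parts:

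- $P_1$ is the part of bands $j^*+1,\dots,t$ to the left of $\xi$;
- $P_2$ is the part of bands $s+1,\dots,j^*$ to the left of $\xi$;
- $P_3$ is the part of bands $s+1,\dots,t$ to the right of $\xi$.

If line $t$ is inner, it has at most $m$ marks on exactly one side of $\xi$. We attach the bands above it to $P_3$ if that side is the left, and to $P_1$ if it is the right. If line $s$ is inner, we attach the bands below it to $P_3$ or $P_2$ by the same rule.

**Marks on the new sides:** The bottom of $P_1$ and the top of $P_2$ lie on line $j^*$ to the left of $\xi$. They carry at most $m$ marks each. If $t$ is the top line of $P$, the tops of $P_1$ and $P_3$ are contained in the top of $P$.

Suppose that $t$ is inner and has at most $m$ marks to the left of $\xi$. The top of $P_1$ then carries at most $m$ marks. More than $m$ marks lie to the right of $\xi$, so $\xi<\min(b_t,b_{t+1})$. Together with $a_{t+1}<b_t$, this shows that $(\xi,b_t)$ meets $I_{t+1}$, as required of a region.

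The new left step of $P_3$ runs between $\xi$ and $a_{t+1}$. If $a_{t+1}<\xi$, it lies in the span to the left of $\xi$. Otherwise it lies within the old left step. In both cases it carries at most $m$ marks. The other case at line $t$, and the cases at line $s$, are symmetric.

**The number of steps:** The parts $P_1$ and $P_2$ each have at most one step that is not inherited from $P$, and $P_3$ has at most two. This suffices when $j_1=j_2$.

Let $j_1<j_2$. The part $P_1$ does not inherit the left step on line $j_1$, since $j_1\le j^*$. Likewise $P_2$ does not inherit the left step on line $j_2$.

The part $P_3$ inherits neither of these two steps. It inherits left steps only from lines above $t$ or below $s$, and only when the corresponding bands are attached to it. The upper bands are attached to $P_3$ only if line $t$ has at most $m$ marks to the left of $\xi$, which forces $t>j_2$. In the same way, the lower bands are attached to it only if $s<j_1$.

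So no part has more steps than $P$, and all three parts are simple.

**Termination and length:** Every inner span of a part is contained in the corresponding span of $P$. Each part of a split has fewer inner lines than $P$, except possibly $P_3$, whose span on line $j^*$ loses $m$ marks. The recursion therefore terminates.

Say that the segment $\{\xi\}\times[s,t]$ *crosses* the lines $j$ with $s<j<t$. We show by induction that an inner line with $n$ marks is crossed at most $\max(0,n/m-1)$ times in the recursion starting from $P$.

If the first split does not cross the line, then the line is inner in at most one part, and the bound is inherited. If it does, the line has $n'\ge m$ marks to the left of $\xi$ and $n''\ge m$ marks to the right. It is inner in at most one part on each side. The number of crossings is then at most

$$1+(n'/m-1)+(n''/m-1)=n/m-1.$$

Summing over the lines gives at most $|M|/m$ crossings. A segment has length $t-s\ge2$ and crosses $t-s-1\ge(t-s)/2$ lines. The total length is therefore at most $2|M|/m$. $\blacksquare$

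## APPENDIX II
### PROOF OF LEMMA 2

We use the following form of the Skolem–Mahler–Lech theorem [14]. Let $c_1,\dots,c_n$ and $\zeta_1,\dots,\zeta_n$ be nonzero elements of a field of characteristic zero. If no quotient $\zeta_i/\zeta_j$ with $i\ne j$ is a root of unity, then $\sum_ic_i\zeta_i^\nu=0$ for only finitely many positive integers $\nu$.

*Proof:* Let $w$ be the blind direction, or any direction if there is none. Fix $f\in F$. For a prime $\nu$, write $\tilde f=f(X_1^\nu,X_2^\nu)$.

**Choice of the prime:** For a direction $u$, the polynomial $\Phi_e(X^u)$ is irreducible in $\mathbb A$, because a change of lattice basis turns it into $\Phi_e(X_1)$. Up to units, these are exactly the irreducible factors of the polynomials $X^v-1$ with $v\ne0$.

Let $g$ be an irreducible factor of $f$ that is not of this form. Let $\zeta_v$ be the image of $X^v$ in the fraction field of $\mathbb A/(g)$. Since $g$ divides no $X^v-1$ with $v\neq0$, no quotient $\zeta_v/\zeta_{v'}$ with $v\ne v'$ is a root of unity. Hence $\sum_vf_v\zeta_v^\nu\neq0$ for all large $\nu$. This means that $g$ does not divide $\tilde f$.

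The filter $f$ has finitely many irreducible factors. We can therefore fix a prime $\nu\ge2\|f\|$ such that every common irreducible factor of $f$ and $\tilde f$ has the form $\Phi_e(X^u)$. This prime does not depend on $k$.

**Elimination:** An irreducible factor common to $\tilde f$ and all of $F$ has the form $\Phi_e(X^u)$ with $u$ blind, so $u=\pm w$. Change the lattice basis so that $X^w=X_1$. The greatest common divisor of $F\cup\{\tilde f\}$ is then a polynomial in $X_1$ alone. By Gauss's lemma, these polynomials are coprime in the principal ideal domain $\mathbb Q(X_1)[X_2^{\pm1}]$.

Take a Bézout identity, clear its denominators and multiply by a monomial. This gives a recurrence $\bar h$ along $w$ with

$$\bar h=b\tilde f+\sum_{g\in F}b_g\,g,\qquad b,b_g\in\mathbb A.\tag{10}$$

If the greatest common divisor of $F$ is a line polynomial, take $w$ parallel to its support and apply this step to $F$ alone. Then (10) holds with $b=0$. The lemma follows in this case with $h=\bar h$ and a constant $R$.

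**Taking powers:** In the general case, put $\ell=\lceil\log_2(k+1)\rceil$ and $h=\bar h^{\ell}$. The Frobenius congruence gives $\tilde f=f^\nu+\nu G$, where $G$ has integer coefficients. Expanding the $\ell$-th powers of this identity and of (10), we obtain

$$\tilde f^{\ell}=\nu^\ell G^\ell+Uf,\qquad h=b^\ell\tilde f^{\ell}+\sum_{g\in F}U_g\,g.\tag{11}$$

Every polynomial named in (11), including $h$, $b^\ell$, $G^\ell$ and $\tilde f^\ell$, has radius at most $C\ell$ for an integer constant $C$. Let $R=3C\ell$.

Suppose that $p$ is deep and that all filter responses on cliques inside $p+[-R,R]^2$ vanish. Let $q$ be within distance $C\ell$ of $p$. By the first identity in (11), the integer $(\tilde f^{\ell}\mathbf y)(q)$ is divisible by $\nu^\ell$. On the other hand,

$$\big|(\tilde f^{\ell}\mathbf y)(q)\big|\le\|f\|^\ell k<(2\|f\|)^\ell\le\nu^\ell .$$

So this integer is zero. The second identity in (11) now gives $(h\mathbf y)(p)=0$, and $p$ is not a break. $\blacksquare$

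The comparison of divisibility with size comes from [11, Lemma 7], where the prime exceeds $k\|f\|$. Keeping the prime fixed and passing to $\ell$-th powers is what makes the radius logarithmic in $k$.

## REFERENCES

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.

[2] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS*, 66, 1966.

[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11):1222–1239, 2001.

[4] E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311, 2015.

[5] W. Gálvez, A. Khan, M. Mari, T. Mömke, M. Reddy, and A. Wiese. A $(2+\varepsilon)$-approximation algorithm for maximum independent set of rectangles. arXiv:2106.00623, 2021.

[6] S. Gould, F. Amat, and D. Koller. Alphabet SOUP: A framework for approximate energy minimization. In *CVPR*, 2009.

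[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

[8] H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. *PAMI*, 33(6):1234–1249, 2011.

[9] K. Jung and D. Shah. Local algorithms for approximate inference in minor-excluded graphs. In *NIPS*, 2007.

[10] J. Kari. Low-complexity tilings of the plane. arXiv:1905.04183, 2019.

[11] J. Kari and M. Szabados. An algebraic geometric approach to Nivat's conjecture. arXiv:1605.05929, 2016.

[12] P. Kohli, M. P. Kumar, and P. H. S. Torr. $\mathcal P^3$ & beyond: Move making algorithms for solving higher order functions. *PAMI*, 31(9):1645–1656, 2009.

[13] X. Lan, S. Roth, D. P. Huttenlocher, and M. J. Black. Efficient belief propagation with learned higher-order Markov random fields. In *ECCV*, pages 269–282, 2006.

[14] C. Lech. A note on recurring series. *Arkiv för Matematik*, 2:417–421, 1953.

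[15] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016.

[16] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. *SIAM J. Computing*, 28(4):1298–1309, 1999.

[17] J. S. B. Mitchell. Approximating maximum independent set for rectangles in the plane. In *FOCS*, 2021.

[18] S. Roth and M. J. Black. Fields of experts: A framework for learning image priors. In *CVPR*, pages 860–867, 2005.

[19] O. Woodford, P. Torr, I. Reid, and A. Fitzgibbon. Global stereo reconstruction under second order smoothness priors. In *CVPR*, 2008.
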